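\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath,enumerate,hyperref}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\rank}{rank}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\qed}{\hfill$\blacksquare$}

\title{Sequential Linear Contracts on Matroids: An FPRAS and an Equivalence without Parallel Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An FPRAS for Sequential Linear Contracts on Matroids}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider a principal who offers a linear contract to an agent. The agent probes costly elements one at a time, returns a set of probed elements that is independent in a matroid, and breaks ties in the principal's favor. The values of the elements are independent and have explicitly given finite distributions. Pashkovich, Skitsko and Xing related this problem to matroid unreliability and gave an FPRAS for two restricted families of distributions. We give an FPRAS for all instances, on every matroid given by an independence oracle. We also show that finding an optimal linear contract is equivalent to computing unreliability on the same matroid, without adding parallel copies. Approximating it is equivalent to estimating unreliability with \emph{additive} error. The previously stated reduction from \emph{relative} approximation of unreliability cannot hold in the oracle model, and we identify the gap in its proof. Finally, randomization is necessary in this model: on $n$ elements, every deterministic polynomial time algorithm has approximation ratio $\Omega(n/\log^6 n)$.
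\end{abstract}

\section{Introduction}

Suppose that a foundation, the principal, hires an expert, the agent, to assemble a slate of projects. Both parties know the distribution of the value of each project. A project can be recommended only after a review, which reveals its value and is costly for the expert. The slate also has to obey structural rules, for example quotas on research areas. The foundation does not observe the reviews, so it promises the expert a fixed share of the value of the final slate.

The choice of this share involves a tradeoff. A larger share makes more reviews worthwhile for the expert, but leaves less to the foundation. The tradeoff is difficult to evaluate, because the expert acts adaptively. A very valuable project may be reviewed only in the rare event that many other projects disappoint, and this event may account for most of the foundation's utility.

We show that when the rules form a matroid, such rare events are no obstacle to finding a nearly optimal share. They can dominate the utility of a particular contract, but their contribution is always small compared with the utility of the best contract.

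\subsection{Sequential Model Description}

We use the model of Pashkovich, Skitsko and Xing~\cite{PSX}.

\subsubsection*{Publicly Known Information.}
A matroid $\mathcal M=(E,\mathcal I)$ with $|E|=n$ is accessed through independence queries. Each element $i$ has a cost $c_i\ge 0$ and a random value $X_i\geq 0$. The variable $X_i$ takes at most $m$ values $v_{i,k}$, with probabilities $p_{i,k}>0$, and the variables $X_i$, $i\in E$ are independent. All input numbers, including accuracy parameters, are rationals written in binary.

\subsubsection*{Decisions of Principal and Agent.}
The principal announces a \emph{linear contract}, which we identify with a number $\alpha\in[0,1]$. The agent then follows an adaptive, possibly randomized, strategy $\pi$. Probing $i$ costs the agent $c_i$ and reveals $X_i$. After probing a set $S(\pi)$, the agent stops and returns an independent set $I(\pi)\subseteq S(\pi)$. The agent is paid an $\alpha$ fraction of its value.

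\subsubsection*{Utility of Principal and Agent.}
Let $R_\pi:=\E[\sum_{i\in I(\pi)}X_i]$ and $C_\pi:=\E[\sum_{i\in S(\pi)}c_i]$. The agent's utility is $\alpha R_\pi-C_\pi$ and the principal's utility is $(1-\alpha)R_\pi$. The agent maximizes the former and, subject to that, the latter. We write $W(\alpha)$ and $U_P(\alpha)$ for the resulting utilities of the agent and the principal, and put $\OPT:=\max_\alpha U_P(\alpha)$. A contract $\alpha$ is \emph{$\varepsilon$-optimal} if $U_P(\alpha)\ge(1-\varepsilon)\OPT$.

\subsection{Our Results}

Our results concern the following two problems from~\cite{PSX}.

\begin{problem}[\textbf{OLCPM: Optimal Linear Contract Problem on Matroids}]
Given a matroid, costs and distributions as above, find $\alpha$ with $U_P(\alpha)=\OPT$.
\end{problem}

\begin{problem}[\textbf{UPM: Unreliability Problem on Matroids}]
We are given a matroid, a special element $e$, and a probability $p_i$ for each $i\neq e$. A random set $T$ contains each $i\ne e$ independently with probability $p_i$. Compute the probability that $T$ does not span $e$.
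\end{problem}

Theorem~5 of~\cite{PSX} gives an FPRAS for OLCPM in two cases. In the first, the numbers $\max_k v_{i,k}p_{i,k}$ are balanced across the elements. In the second, each element has a single nonzero value and the instance has a constant number of distinct values. Our main result needs neither assumption.

\begin{theorem}\label{thm:fpras}
OLCPM admits an FPRAS. Given any instance and $\varepsilon,\delta\in(0,1)$, with probability at least $1-\delta$ the algorithm returns an $\varepsilon$-optimal contract and a number in $[(1-\varepsilon)\OPT,(1+\varepsilon)\OPT]$. Its running time is polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$. The number of independence queries is
\[
O\!\left(\frac{\kappa\, n^3\log(2n)}{\varepsilon^{2}}\log\frac{2n\kappa}{\delta}\right),
\qquad\text{where }\kappa:=\min\{1/\varepsilon,\;n^2m^2\}.
\]
\end{theorem}

In particular, $\widetilde O(n^3/\varepsilon^3)$ queries suffice, regardless of $m$ and of the sizes of the input numbers.

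Next, we determine the relationship between the two problems. The reductions from UPM to OLCPM stated in~\cite[Theorems~3 and~4]{PSX} add parallel copies of elements. Ours leaves the matroid unchanged. Throughout the paper, let
\[L:=2n\lceil\log_2(2n)\rceil.\]

\begin{theorem}\label{thm:upm-to-olcpm}
Let $\varepsilon\in[0,1)$. UPM on $\mathcal M$ can be solved with additive error $3n\varepsilon$ in deterministic polynomial time, given an oracle that returns $\varepsilon$-optimal contracts on the same matroid $\mathcal M$. Each instance passed to the oracle has $m=2$, at most three distinct values, and only one element of nonzero cost.
\end{theorem}

\begin{theorem}\label{thm:olcpm-to-upm}
Let $\varepsilon\in[0,1)$. An $\varepsilon$-optimal contract on $\mathcal M$ can be found in deterministic polynomial time, given an oracle that solves UPM on $\mathcal M$ with additive error $\varepsilon/(2nL)$.
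\end{theorem}

For $\varepsilon=0$, Theorem~\ref{thm:olcpm-to-upm} is~\cite[Theorem~1]{PSX}. For $\varepsilon>0$, it needs only an additive estimate where~\cite[Theorem~2]{PSX} needs a relative one. Together, our two theorems show that exact OLCPM and exact UPM are polynomially equivalent on \emph{every} class of matroids. They also show that OLCPM has a deterministic FPTAS on a class if and only if UPM has a deterministic additive FPTAS on that class.

As an example, two-terminal reliability is \#P-hard on graphs of maximum degree three~\cite{Provan}. Adding an edge between the terminals gives an instance of UPM. So exact OLCPM is \#P-hard on graphic matroids of graphs with maximum degree four, even with a single costly element.

Relative approximation of UPM is much harder, and so is evaluating a given contract.

\begin{theorem}\label{thm:relative}
A randomized algorithm that approximates UPM within a factor of $2^n$ with probability at least $2/3$ makes $\Omega(2^n/n^2)$ independence queries in the worst case, on instances of size polynomial in $n$. The same holds for approximating $U_P(1/2)$ in OLCPM instances with $m=2$.
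\end{theorem}

Theorems~\ref{thm:fpras} and~\ref{thm:relative} are incompatible with~\cite[Theorem~4]{PSX}, which states that relative approximation of UPM reduces to relative approximation of OLCPM. Remark~\ref{rem:correction} locates the gap in that proof. The gap also affects the proof of the exact reduction~\cite[Theorem~3]{PSX}, but that statement is true by Theorem~\ref{thm:upm-to-olcpm}. We use neither of these two theorems of~\cite{PSX}.

Our last result shows two limits on improving Theorem~\ref{thm:fpras}.

\begin{theorem}\label{thm:limits}
The following hold in the independence oracle model, already for $m=2$.
\begin{enumerate}[(a)]
\item Finding an $\varepsilon$-optimal contract with probability at least $2/3$ requires $\Omega(\varepsilon^{-2}/\log^6(1/\varepsilon))$ queries as $\varepsilon\to0$, even when $n=O(\log(1/\varepsilon))$.
\item Every deterministic algorithm for OLCPM that makes polynomially many queries has approximation ratio $\Omega(n/\log^6 n)$.
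\end{enumerate}
\end{theorem}

On the instances in (a), Theorem~\ref{thm:fpras} matches the lower bound up to a power of $\log(1/\varepsilon)$. We do not claim that its dependence on $n$ is optimal.

\subsection{Our Techniques}

As in~\cite{PSX}, we write $U_P(\alpha)$ as a nonnegative combination of answers to UPM instances. We obtain the combination by differentiating the agent's utility, which also takes care of tie breaking. The FPRAS rests on two bounds. First, the coefficients belonging to an element $i$ sum to at most its surplus $\E[X_i]-c_i$, however large its values are. Second, $\OPT$ is at least a $1/L$ fraction of every such surplus. So the coefficients sum to at most $nL\cdot\OPT$, and it suffices to know the probabilities up to an inverse polynomial additive error.

To reduce UPM to OLCPM, we keep the idea from~\cite{PSX} of letting two contracts compete in a binary search, but we compare different quantities. The zero contract earns the expected rank of a random set. Its competitor earns almost exactly a prescribed amount from one element with a rare, very large value. Conditioning on the first absent element frees an element of the matroid for this role. Unreliability is then a difference of two expected ranks.

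The lower bounds hide information in the non-bases of a sparse paving matroid. For deterministic algorithms, we amplify the hidden difference by a threshold construction. We then give the random elements geometrically growing values and costs, as in~\cite[Lemma~5]{PSX}, so that they can block a valuable element while earning the principal very little.

\subsection{Related Work}

\subsubsection*{Sequential Contracts.}
Ezra, Feldman and Schlesinger~\cite{EFS} gave a polynomial time algorithm for optimal linear contracts when the agent returns one element. Hoefer, Schecker and Schewior~\cite{HSS} studied a related model in which both parties value the outcome. The matroid version is due to~\cite{PSX}, which is the work closest to ours. The agent's problem is Weitzman's Pandora's box problem~\cite{Weitzman} in rank one, and we use Singla's solution for matroids~\cite{Singla}.

\subsubsection*{Combinatorial Contract Theory.}
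D\"utting, Roughgarden and Talgam-Cohen~\cite{DRT} used the upper envelope of the agent's utilities to compare linear contracts with the optimal welfare. D\"utting, Ezra, Feldman and Kesselheim~\cite{DEFK21,DEFK25} obtained approximation schemes by searching a geometric grid of the principal's shares. Deng, Li and Liu~\cite{DLL} extended this approach to monotone subadditive rewards with arbitrary costs, where they show that the welfare is at most $n\cdot\OPT$. We borrow both the welfare comparison and the geometric spacing from this line of work. These schemes have an oracle for the reward of the agent's response. In our setting, Theorem~\ref{thm:relative} shows that this reward cannot be efficiently approximated within any polynomial factor.

\subsubsection*{Reliability and Matroid Oracles.}
Two-terminal reliability is \#P-complete~\cite{Valiant}. Feng, Fu and Guo~\cite{FFG} recently gave an FPRAS for it, and proved that relative approximation of the complementary probability is \#BIS-hard in undirected graphs. The complementary probability is UPM on graphic matroids. So the route to an FPRAS through~\cite[Theorem~2]{PSX} meets a barrier already for graphs. Dughmi, Roughgarden, Vondr\'ak and Yan~\cite{DRVY} used paving matroids to show that computing an expected rank exactly takes exponentially many queries. Our lower bounds start from the same idea.

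\section{Grade, Surrogate and Surplus}

We write $x^+:=\max\{x,0\}$ and $\mu_i:=\E[X_i]$. Grades and surrogates are defined as in~\cite{Singla,PSX}.

\begin{definition}
If $c_i>0$, the \emph{grade} $\tau_i(\alpha)$ is the unique real solution $\tau$ of $\E[(\alpha X_i-\tau)^+]=c_i$. If $c_i=0$, then $\tau_i(\alpha):=+\infty$. The \emph{surrogate} is $Y_i(\alpha):=\min\{\alpha X_i,\tau_i(\alpha)\}$. We put $Z_i(\alpha):=Y_i(\alpha)^+$, and let $z_{i,k}(\alpha)$ be the value of $Z_i(\alpha)$ when $X_i=v_{i,k}$.
\end{definition}

The next result is the only fact about optimal search that we need.

\begin{proposition}[{\cite{Singla}, see also \cite[Proposition~6]{PSX}}]\label{prop:singla}
For every $\alpha\in[0,1]$, we have $W(\alpha)=\E[\max_{I\in\mathcal I}\sum_{i\in I}Y_i(\alpha)]$.
\end{proposition}

Since $\mathcal I$ is closed under taking subsets, we may replace $Y_i$ by $Z_i$ in this formula. The mean of $Z_i$ has a simple form.

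\begin{lemma}\label{lem:mean}
We have $\E[Z_i(\alpha)]=(\alpha\mu_i-c_i)^+$. In particular, if $X_i$ equals $v>0$ with probability $p>0$ and $0$ otherwise, then $Z_i(\alpha)$ equals $(\alpha v-c_i/p)^+$ and $0$, respectively.
\end{lemma}
\begin{proof}
The case $c_i=0$ is immediate, so let $c_i>0$. The function $\tau\mapsto\E[(\alpha X_i-\tau)^+]$ is strictly decreasing while it is positive, and equals $\alpha\mu_i$ at $0$. Hence $\tau_i(\alpha)\ge0$ if and only if $\alpha\mu_i\ge c_i$. In that case $Z_i(\alpha)=\alpha X_i-(\alpha X_i-\tau_i(\alpha))^+$ has mean $\alpha\mu_i-c_i$. Otherwise $Z_i(\alpha)=0$. The last statement follows because $Z_i(\alpha)=0$ whenever $X_i=0$.
\qed\end{proof}

Let $E^+$ be the set of non-loops $i$ with $\mu_i>c_i$. It can be found with $n$ queries. By Lemma~\ref{lem:mean}, the other elements contribute nothing in Proposition~\ref{prop:singla}. If $E^+=\varnothing$, then $W$ vanishes on $[0,1]$, and $\OPT=0$ by Lemma~\ref{lem:derivative} below. So we assume $E^+\ne\varnothing$. For $i\in E^+$, define
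\[
w_i:=\mu_i-c_i,\qquad s_i:=w_i/\mu_i\in(0,1],\qquad\text{and let}\qquad w:=\max_{i\in E^+}w_i.
\]
We call $w_i$ the \emph{surplus} of $i$. Note that $\alpha\mu_i\ge c_i$ holds exactly when $1-\alpha\le s_i$.

\section{Agent's Best Response and Critical Values}

We begin with the standard upper envelope description of best responses, see~\cite{DRT}.

\begin{lemma}\label{lem:derivative}
The function $W$ is convex and piecewise linear, and $W(0)=0$. Let $R(\alpha)$ be its right derivative at $\alpha\in[0,1)$. Then $U_P(\alpha)=(1-\alpha)R(\alpha)$.
\end{lemma}
\begin{proof}
There are finitely many deterministic strategies, and every other strategy is a mixture of them. So $W$ is the maximum of finitely many lines $\alpha R_\pi-C_\pi$. Its right derivative is the largest slope $R_\pi$ among the lines attaining the maximum. This is the slope selected by breaking ties in the principal's favor. Finally, $W(0)=0$ because costs are nonnegative and the agent may do nothing.
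\qed\end{proof}

Next, we define critical values, in a variant of the construction in~\cite{EFS,PSX}. Consider the lines
\[
g_{i,k}(\alpha):=\frac{\alpha\,\E[X_i\one_{X_i\ge v_{i,k}}]-c_i}{\Pr[X_i\ge v_{i,k}]}.
\]
The quantity $\E[(\alpha X_i-\tau)^+]$ is the maximum of $0$ and the numbers $\E[(\alpha X_i-\tau)\one_{X_i\ge v_{i,k}}]$. So it is at most $c_i$ if and only if $\tau\ge g_{i,k}(\alpha)$ for all $k$. Thus $\tau_i=\max_k g_{i,k}$ whenever $c_i>0$. It follows that every $z_{i,k}$ is obtained by taking maxima and minima of lines from a common family: the zero line, the lines $\alpha v_{j,l}$, and the lines $g_{j,l}$. This family has at most $2nm+1$ members, all of nonnegative slope.

Let $\Gamma$ consist of $0$ and of the points in $(0,1)$ where two distinct lines of the family meet. We call its members \emph{critical values}. The set $\Gamma$ is computable in polynomial time, and
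\[|\Gamma|\le 1+\tbinom{2nm+1}{2}\le 4n^2m^2.\]

Fix $\alpha\in[0,1)$, and let $\bar\alpha$ be the smallest member of $\Gamma\cup\{1\}$ larger than $\alpha$. On $[\alpha,\bar\alpha]$, each $z_{i,k}$ coincides with one line of the family. Denote its slope by $d_{i,k}\ge0$. On the open interval $(\alpha,\bar\alpha)$, the comparisons between these lines do not change. Fix an order of $E$. For $j\neq i$, write $(j,l)\succ(i,k)$ if $z_{j,l}>z_{i,k}$ on the open interval, or if the two functions agree there and $j<i$.

For $i\in E^+$, let $\rho_{i,k}(\alpha)$ be the answer to the following UPM instance on $\mathcal M$. The special element is $i$, elements outside $E^+$ have probability $0$, and each $j\in E^+\setminus\{i\}$ has probability $\sum_{l:(j,l)\succ(i,k)}p_{j,l}$. Finally, put
\[a_{i,k}(\alpha):=(1-\alpha)\,p_{i,k}\,d_{i,k}\ge 0.\]
For rational $\alpha$, these coefficients and instances can be constructed in polynomial time by comparing the lines at $(\alpha+\bar\alpha)/2$. The next lemma expresses the principal's utility through them, and bounds the coefficients by the surpluses.

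\begin{lemma}\label{lem:decomposition}
For every $\alpha\in[0,1)$, we have
\begin{equation}\label{eq:decomposition}
U_P(\alpha)=\sum_{i\in E^+}\sum_k a_{i,k}(\alpha)\,\rho_{i,k}(\alpha),
\end{equation}
and for every $i\in E^+$, we have
\begin{equation}\label{eq:mass}
A_i(\alpha):=\sum_k a_{i,k}(\alpha)=(1-\alpha)\mu_i\,\one_{1-\alpha\le s_i}
=w_i\,\frac{1-\alpha}{s_i}\,\one_{1-\alpha\le s_i}\le w_i.
\end{equation}
Moreover, some critical value is an optimal contract.
\end{lemma}
\begin{proof}
Fix a realization $X_j=v_{j,k_j}$, $j\in E^+$. Run the greedy algorithm on $E^+$ in the order that $\succ$ induces on the pairs $(j,k_j)$. For every $x\in(\alpha,\bar\alpha)$, its output is a maximum weight independent set for the nonnegative weights $Z_j(x)$. It accepts $i$ if and only if the elements preceding $i$ do not span $i$. By independence, this event has probability $\rho_{i,k}(\alpha)$ conditioned on $k_i=k$. So Proposition~\ref{prop:singla} gives
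\[
W(x)=\sum_{i\in E^+}\sum_k p_{i,k}\,z_{i,k}(x)\,\rho_{i,k}(\alpha)\qquad\text{for all }x\in(\alpha,\bar\alpha).
\]
Taking slopes and applying Lemma~\ref{lem:derivative} proves~\eqref{eq:decomposition}.

By Lemma~\ref{lem:mean}, $\sum_k p_{i,k}z_{i,k}(x)=(x\mu_i-c_i)^+$. Taking right derivatives at $\alpha$ gives $\sum_kp_{i,k}d_{i,k}=\mu_i\one_{1-\alpha\le s_i}$, which proves~\eqref{eq:mass}.

Finally, $R$ is constant on $[\alpha,\bar\alpha)$, so $U_P$ is nonincreasing there. These intervals cover $[0,1)$ as $\alpha$ ranges over $\Gamma$, and $U_P(1)=0$. Hence the maximum is attained in $\Gamma$.
\qed\end{proof}

\section{Surplus and the Principal's Optimal Utility}

Let $A(\alpha):=\sum_{i\in E^+}A_i(\alpha)$. By Lemma~\ref{lem:decomposition}, we have $U_P(\alpha)\le A(\alpha)\le nw$. For a particular contract, $U_P(\alpha)$ may be far smaller than $A(\alpha)$. The next lemma shows that $\OPT$ cannot be.

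\begin{lemma}\label{lem:gap}
We have $\OPT\ge w/L$. Consequently, $A(\alpha)\le nL\cdot\OPT$ for every $\alpha\in[0,1)$.
\end{lemma}
\begin{proof}
Under the contract $\alpha=1$, the agent can probe and return any one element of $E^+$. Hence
\[
w\le W(1)=\int_0^1R(1-s)\,ds.
\]
In particular, $R$ is positive somewhere on $[0,1)$, so $\OPT>0$. Let $\lambda:=w/\OPT$. We may assume $\lambda\ge1$.

For $s\in(0,1]$, the utility $U_P(1-s)=sR(1-s)$ is at most $\OPT$ and at most $A(1-s)$. By~\eqref{eq:mass},
\[
R(1-s)\le\min\Big\{\frac{\OPT}{s},\sum_{i\in E^+:\,s\le s_i}\mu_i\Big\}
\le\sum_{i\in E^+:\,s\le s_i}\min\Big\{\frac{\OPT}{s},\mu_i\Big\}.
\]
We integrate each term separately. Substituting $u=s\mu_i/\OPT$ and using $s_i\mu_i=w_i\le w$, we get
\[
\int_0^{s_i}\min\Big\{\frac{\OPT}{s},\mu_i\Big\}\,ds
\le\OPT\int_0^{\lambda}\min\{1/u,1\}\,du=\OPT\,(1+\ln\lambda).
\]
Therefore $\lambda\le n(1+\ln\lambda)$. The inequality $\ln y\le y-1$ with $y=\lambda/(2n)$ gives $1+\ln\lambda\le\ln(2n)+\lambda/(2n)$. So $\lambda\le n\ln(2n)+\lambda/2$, and thus $\lambda\le2n\ln(2n)\le L$.
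\qed\end{proof}

\section{Relationships between OLCPM and UPM}

\subsection{Reducing UPM to OLCPM}

For $q\in[0,1]^E$, let $F(q)$ be the expected rank of a random set that contains each $i$ independently with probability $q_i$. We first show that a single oracle call compares $F(q)$ with a number of our choice, provided that some non-loop is unused.

Let $f$ be a non-loop with $q_f=0$, let $0<\beta\le n$, and let $0<\eta\le1/(2n)$. Define an OLCPM instance $\mathcal J(q,f,\beta,\eta)$ on $\mathcal M$ as follows.
\begin{enumerate}[(i)]
\item Each $i\ne f$ has cost $0$. Its value is $1$ with probability $q_i$, and $0$ otherwise.
\item The element $f$ has cost $(1-\eta)\beta/\eta$. Its value is $1/\eta^2$ with probability $\eta\beta$, and $0$ otherwise.
\end{enumerate}

\begin{lemma}\label{lem:compare}
Let $\varepsilon\in[0,1)$, let $\alpha$ be $\varepsilon$-optimal for $\mathcal J(q,f,\beta,\eta)$, and put $\Delta:=n(\varepsilon+\eta)$. If $\alpha<1-\eta$, then $F(q)\ge\beta-\Delta$. If $\alpha\ge1-\eta$, then $F(q)\le\beta+\Delta$.
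\end{lemma}
\begin{proof}
Write $F:=F(q)\le n$. We have $\mu_f=\beta/\eta$, $w_f=\beta$ and $s_f=\eta$. For $i\ne f$, we have $Z_i(x)=xX_i$. By Lemma~\ref{lem:mean}, $Z_f(x)=(x-1+\eta)^+/\eta^2$ on the nonzero outcome of $f$. We derive three estimates.

First, $W(x)=xF$ for $x\le1-\eta$. So $U_P(x)=(1-x)F$ for $x<1-\eta$, and in particular $\OPT\ge F$.

Second, for $1-\eta\le x<1$, Lemma~\ref{lem:decomposition} gives $U_P(x)\le A(x)\le\beta+\eta n$. The same upper bound holds for $U_P(1)=0$.

Third, let $x_0:=1-\eta+\eta^2$. To the right of $x_0$, the nonzero outcome of $f$ has $Z_f>1$, so it precedes all outcomes of all other elements. Its unreliability in~\eqref{eq:decomposition} is therefore $1$. The zero outcome has coefficient $0$. Hence $\OPT\ge U_P(x_0)\ge A_f(x_0)=(1-\eta)\beta$.

Now, if $\alpha<1-\eta$, then
\[F\ge U_P(\alpha)\ge(1-\varepsilon)(1-\eta)\beta\ge\beta-\Delta.\]
If $\alpha\ge1-\eta$, then
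\[\beta+\eta n\ge U_P(\alpha)\ge(1-\varepsilon)F\ge F-\varepsilon n,\]
which finishes the proof.
\qed\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upm-to-olcpm}]
Let $\rho$ be the answer to the given UPM instance, and let $\Lambda$ be the product of the denominators of its probabilities. Put $\eta:=\varepsilon/(4n)$ if $\varepsilon>0$, and $\eta:=1/(10n\Lambda)$ if $\varepsilon=0$.

First, suppose that $q_f=0$ for a non-loop $f$. We maintain an interval $[x,y]$ with $x-\Delta\le F(q)\le y+\Delta$, starting from $[0,n]$. In each step, we call the oracle on $\mathcal J(q,f,\beta,\eta)$ with $\beta=(x+y)/2$. We replace $x$ by $\beta$ if the returned contract is smaller than $1-\eta$, and replace $y$ by $\beta$ otherwise. Lemma~\ref{lem:compare} preserves the invariant. After $\lceil\log_2(1/\eta)\rceil$ steps, we have $|x-F(q)|\le n(\varepsilon+2\eta)$.

Second, let $q$ be arbitrary, and number the non-loops $1,\dots,n'$. Obtain $q^{(j)}$ from $q$ by setting the coordinates $1,\dots,j-1$ to $1$ and the coordinate $j$ to $0$. Conditioning on the first absent non-loop gives
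\[
F(q)=\sum_{j=1}^{n'}\Big((1-q_j)\prod_{i=1}^{j-1}q_i\Big)F(q^{(j)})+\Big(\prod_{i=1}^{n'}q_i\Big)\rank(E).
\]
This is a convex combination. The rank of $E$ is computed greedily, and the first step applies to $q^{(j)}$ with $f=j$. So we again obtain $F(q)$ with error at most $n(\varepsilon+2\eta)$.

Finally, $\rho=\E[\rank(T\cup\{e\})]-\E[\rank(T)]$ is a difference of two values of $F$. We therefore obtain $\rho$ with error at most $2n(\varepsilon+2\eta)$. For $\varepsilon>0$, this is at most $3n\varepsilon$. For $\varepsilon=0$, it is smaller than $1/(2\Lambda)$. Since $\rho$ is an integer multiple of $1/\Lambda$, rounding then recovers $\rho$ exactly. There are $O(n\log(1/\eta))$ oracle calls, each on an instance of polynomial size with values in $\{0,1,1/\eta^2\}$.
\qed\end{proof}

\subsection{Reducing OLCPM to UPM}

\begin{proof}[Proof of Theorem~\ref{thm:olcpm-to-upm}]
For every $\alpha\in\Gamma$, evaluate~\eqref{eq:decomposition} with the oracle's estimates in place of $\rho_{i,k}(\alpha)$. By Lemma~\ref{lem:gap}, the error is at most
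\[\frac{\varepsilon}{2nL}\,A(\alpha)\le\frac\varepsilon2\,\OPT.\]
Since $\Gamma$ contains an optimal contract, a critical value with the largest estimate is $\varepsilon$-optimal.
\qed\end{proof}

\section{Approximately Optimal Linear Contracts for All Instances}

Theorem~\ref{thm:olcpm-to-upm} and direct sampling already give an FPRAS. Algorithm~\ref{alg:sample} reduces the number of queries in two ways. It keeps only critical values for which the principal's shares are geometrically separated. It also samples the terms of~\eqref{eq:decomposition} in proportion to their coefficients, in the manner of Karp and Luby~\cite{KL}.

\begin{algorithm}[h]
\caption{Sampling Algorithm for OLCPM}\label{alg:sample}
\begin{algorithmic}[1]
\State Set $\gamma\gets\varepsilon/3$, $B\gets w/L$ and $\Gamma^*\gets\varnothing$.
\For{$\alpha\in\Gamma$ with $A(\alpha)\ge B$, in decreasing order}
\State Add $\alpha$ to $\Gamma^*$, unless some $\alpha'\in\Gamma^*$ has $1-\alpha'\ge(1-\gamma)(1-\alpha)$.
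\EndFor
\State Set $\nu\gets\lceil\log_2(4|\Gamma^*|/\delta)\rceil$.
\For{$\alpha\in\Gamma^*$}
\For{$N_\alpha:=\lceil3\nu A(\alpha)/(\gamma^2B)\rceil$ independent trials}
\State Draw $(i,k)$ with probability $a_{i,k}(\alpha)/A(\alpha)$.
\State Draw the set $T$ of the UPM instance that defines $\rho_{i,k}(\alpha)$.
\State Count a success if $T$ does not span $i$.
\EndFor
\State Let $\widehat U(\alpha)$ be $A(\alpha)$ times the fraction of successes.
\EndFor
\State Return $\hat\alpha\in\Gamma^*$ maximizing $\widehat U$, together with $\widehat U(\hat\alpha)$.
\end{algorithmic}
\end{algorithm}

The next lemma shows that $\Gamma^*$ contains a good contract and that its coefficients have a small sum.

\begin{lemma}\label{lem:thin}
Some $\alpha'\in\Gamma^*$ satisfies $U_P(\alpha')\ge(1-\gamma)\OPT$. Moreover,
\[|\Gamma^*|\le\sum_{\alpha\in\Gamma^*}A(\alpha)/B\le4nL\kappa.\]
\end{lemma}
\begin{proof}
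Let $\alpha^*\in\Gamma$ be optimal. Then $A(\alpha^*)\ge\OPT\ge B$ by Lemma~\ref{lem:gap}, so the first loop considers $\alpha^*$. Hence $\Gamma^*$ contains some $\alpha'\ge\alpha^*$ with $1-\alpha'\ge(1-\gamma)(1-\alpha^*)$. Since $R$ is nondecreasing, Lemma~\ref{lem:derivative} gives $U_P(\alpha')\ge(1-\gamma)\OPT$.

For consecutive members $\alpha<\alpha'$ of $\Gamma^*$, we have $1-\alpha'<(1-\gamma)(1-\alpha)$. So by~\eqref{eq:mass}, $\sum_{\alpha\in\Gamma^*}A_i(\alpha)\le w_i\sum_{j\ge0}(1-\gamma)^j=3w_i/\varepsilon$. The same sum is also at most $w_i|\Gamma|\le4n^2m^2w_i$. Thus it is at most $4\kappa w$. Summing over $i$ and dividing by $B$ proves the second inequality. The first holds because $A(\alpha)\ge B$ on $\Gamma^*$.
\qed\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fpras}]
Fix $\alpha\in\Gamma^*$. By~\eqref{eq:decomposition}, $\widehat U(\alpha)$ is an average of $N_\alpha$ independent variables with values in $\{0,A(\alpha)\}$ and mean $U_P(\alpha)$. Each has variance at most $A(\alpha)\OPT$. Bernstein's inequality and $\OPT\ge B$ give
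\[
\Pr\big[|\widehat U(\alpha)-U_P(\alpha)|\ge\gamma\OPT\big]
\le2\exp\Big(-\frac{N_\alpha\gamma^2\OPT}{(2+2\gamma/3)A(\alpha)}\Big)
\le2\exp(-\nu)\le\frac{\delta}{2|\Gamma^*|}.
\]
So with probability at least $1-\delta/2$, all estimates have error at most $\gamma\OPT$. In that event, Lemma~\ref{lem:thin} yields
\[
(1-2\gamma)\OPT\le\widehat U(\hat\alpha)\le(1+\gamma)\OPT
\qquad\text{and}\qquad U_P(\hat\alpha)\ge(1-3\gamma)\OPT.
\]

By Lemma~\ref{lem:thin}, there are $O(nL\kappa\nu/\varepsilon^2)$ trials, and $\nu=O(\log(2n\kappa/\delta))$. A trial uses at most $n$ queries: find a basis of $T$ greedily and try to add $i$. This gives the stated number of queries. All numbers involved have polynomial size. Finally, the random draws can be simulated with polynomially many fair bits, with an overall total variation error of at most $\delta/2$.
\qed\end{proof}

\section{Limits in the Independence Oracle Model}

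All three lower bounds use the classical construction of sparse paving matroids from codes~\cite{Knuth,GS}. Let $h\ge4$ be even, and write $[h]:=\{1,\dots,h\}$. Group the subsets of $[h]$ of size $h/2$ by their sums modulo $h$, and let $\mathcal C$ be a largest group. Then
\[|\mathcal C|\ge\tbinom{h}{h/2}/h\ge2^h/h^2,\]
and no two members of $\mathcal C$ differ by exchanging one element.

For $\mathcal D\subseteq\mathcal C$, let $\mathcal N_{\mathcal D}$ have ground set $\{0\}\cup[h]$. Its independent sets are the sets of size at most $h/2$ that are not in $\mathcal D$. To see that this is a matroid, it suffices to check the exchange axiom for $|I|=h/2-1$ and $|J|=h/2$. Either $I\subseteq J$, or $J$ offers at least two extensions of $I$, of which at most one is in $\mathcal C$. For $T\subseteq[h]$, we have
\begin{equation}\label{eq:rank}
\rank(T)=\min\{|T|,h/2\}-\one_{T\in\mathcal D},\qquad
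\rank(T\cup\{0\})=\min\{|T|+1,h/2\}.
\end{equation}
Thus $T$ fails to span $0$ exactly when $|T|<h/2$ or $T\in\mathcal D$.

\subsection{Relative Approximation of UPM}

\begin{proof}[Proof of Theorem~\ref{thm:relative}]
Let $h\in\{n-1,n-2\}$ be even, and add a loop to $\mathcal N_{\mathcal D}$ if needed to have $n$ elements. Put $\xi:=2^{-4n}$. Take $0$ as the special element, and give each element of $[h]$ probability $1-\xi$. Let $\rho$ be the answer to this UPM instance. If $\mathcal D=\varnothing$, then $\rho=\Pr[|T|<h/2]\le2^h\xi^{h/2+1}$. If $\mathcal D=\{H\}$, then $\rho\ge\Pr[T\subseteq H]=\xi^{h/2}$. The ratio exceeds $(2^n)^2$, so a $2^n$-approximation distinguishes the two cases.

Suppose that the algorithm makes at most $Q$ queries. When it runs on $\mathcal N_\varnothing$, some $H\in\mathcal C$ is queried with probability at most $Q/|\mathcal C|$. With the same random bits, the runs on $\mathcal N_\varnothing$ and $\mathcal N_{\{H\}}$ agree unless $H$ is queried. Success with probability $2/3$ in both cases therefore forces $Q\ge|\mathcal C|/3=\Omega(2^n/n^2)$.

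For the second statement, give each $i\in[h]$ cost $0$ and value $\one_{i\in T}$. Give the element $0$ the deterministic value $V:=n/\xi^{h/2+1}$ and cost $V/2$. For $x$ slightly larger than $1/2$, we have $Z_0(x)=(x-1/2)V<x$, and so $W(x)=x\E[\rank(T)]+(x-1/2)V\rho$. Hence
\[2U_P(1/2)=\E[\rank(T)]+V\rho.\]
This is at most $n2^n$ when $\mathcal D=\varnothing$, and at least $n2^{4n}$ when $\mathcal D=\{H\}$. The same argument applies.
\qed\end{proof}

\begin{remark}\label{rem:correction}
Theorem~4 of~\cite{PSX} states that UPM can be approximated within $(1+\psi)^2$ in polynomial time, given $(1+\psi)$-approximations for OLCPM on matroids obtained by adding parallel copies. A query to such a matroid takes at most one query to the original matroid. Taking $\psi=1$ and answering the calls by Theorem~\ref{thm:fpras} would thus give a randomized polynomial time $4$-approximation for UPM, contrary to Theorem~\ref{thm:relative}.

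The gap is in the count of parallel copies in~\cite[Lemma~4]{PSX}. That lemma replaces an element of probability $p$ by copies of probability at most $\delta$ each. By the union bound, at least $p/\delta$ copies are needed. The hypothesis of~\cite[Lemma~5]{PSX}, which is applied next, forces $\delta<2^{-n}$. So the construction does not have polynomial size. The obstacle to an FPRAS for three outcomes described in~\cite[Remark~4]{PSX} rests on the same construction.
\end{remark}

\subsection{Dependence on the Accuracy}

\begin{proof}[Proof of Theorem~\ref{thm:limits}(a)]
Let $h$ be the smallest even integer with $2^h\ge\varepsilon^{-2}$. Put $n:=h+1$ and $\theta:=3nh^2\varepsilon$, and assume that $\varepsilon$ is small enough that $h\geq4$ and $\theta\le1/8$. Choose a uniformly random sign $\sigma\in\{-1,1\}$, and include each member of $\mathcal C$ in $\mathcal D$ independently with probability $1/2-2\sigma\theta$.

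Let $q_0:=0$ and $q_i:=1/2$ for $i\in[h]$. By~\eqref{eq:rank}, on $\mathcal N_{\mathcal D}$ we have $F(q)=F_0-|\mathcal D|2^{-h}$, where $F_0\in(1/2,n]$ does not depend on $\mathcal D$. Put $\beta:=F_0-|\mathcal C|2^{-h-1}\in(0,n]$. By Chebyshev's inequality, with probability at least $1-1/(4\theta^2|\mathcal C|)\ge0.99$ we have
\[
\sigma\,(F(q)-\beta)=\sigma\,(|\mathcal C|/2-|\mathcal D|)\,2^{-h}\ge\theta|\mathcal C|2^{-h}\ge3n\varepsilon.
\]
In this event, Lemma~\ref{lem:compare} with $\Delta=2n\varepsilon$ shows that an $\varepsilon$-optimal contract for $\mathcal J(q,0,\beta,\varepsilon)$ determines $\sigma$. So the algorithm finds $\sigma$ with probability at least $0.66$.

The numerical input does not depend on $\sigma$ or $\mathcal D$, and each query reveals at most one new coin of bias $1/2-2\sigma\theta$. The two possible coins have relative entropy $O(\theta^2)$. By the chain rule and Pinsker's inequality, the two distributions of the transcript of $Q$ queries have total variation distance $O(\theta\sqrt Q)$. Hence $Q=\Omega(\theta^{-2})=\Omega(\varepsilon^{-2}/\log^6(1/\varepsilon))$.
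\qed\end{proof}

\subsection{Deterministic Algorithms}

We first amplify the effect of $\mathcal D$ by applying a threshold to many copies of $\mathcal N_{\mathcal D}$, a standard device for unreliable components. We use $2$-sums~\cite[Section~7.1]{Oxley}. Suppose that two matroids with at least three elements each share only an element $b$, which is neither a loop nor a coloop in either of them. Their $2$-sum is a matroid on the remaining elements. Its circuits are the circuits of the two matroids that avoid $b$, and the sets $(C_1\cup C_2)\setminus\{b\}$ where $C_1$ and $C_2$ are circuits through $b$, one from each matroid.

Let $\pi_0\geq 1/2$ be the probability that a uniformly random subset of $[h]$ has size at least $h/2$. Put
\[\ell:=8h^5\qquad\text{and}\qquad r:=\big\lceil\ell\,(\pi_0-1/(4h^2))\big\rceil,\]
so that $1\le r\le\ell$. Start with the uniform matroid of rank $r$ on $\{e,b_1,\dots,b_\ell\}$. For each $j$, take the $2$-sum with a new copy of $\mathcal N_{\mathcal D}$ whose element $0$ is identified with $b_j$. Call the result $\mathcal G_{\mathcal D}$. It consists of $e$ and $\ell h$ \emph{ordinary} elements, and has no loops. The \emph{traces} of a set are its intersections with the $\ell$ copies of $[h]$. Let $\rho(\mathcal D)$ be the probability that a uniformly random set of ordinary elements does not span $e$.

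\begin{lemma}\label{lem:amplify}
The independence of a set in $\mathcal G_{\mathcal D}$ depends on $\mathcal D$ only through the membership of its traces in $\mathcal D$. Moreover, $\rho(\varnothing)\le\exp(-h)$, and $\rho(\mathcal D)\ge1-\exp(-h)$ whenever $|\mathcal D|\ge|\mathcal C|/2$.
\end{lemma}
\begin{proof}
There are two kinds of circuits in $\mathcal G_{\mathcal D}$. The first are the circuits of a copy that avoid $0$. The second arise from a subset of $\{e,b_1,\dots,b_\ell\}$ of size $r+1$, by replacing each $b_j$ in it by the rest of a circuit through $0$ in the $j$-th copy. So a set $J$ is independent if and only if all its traces are independent and at most $r-\one_{e\in J}$ of them span $0$. Together with~\eqref{eq:rank}, this proves the first statement.

Similarly, a set of ordinary elements spans $e$ if and only if at least $r$ of its traces span $0$. For a uniformly random set, the traces do so independently, each with probability $\pi_0-|\mathcal D|2^{-h}$. This equals $\pi_0$ for $\mathcal D=\varnothing$, and is at most $\pi_0-1/(2h^2)$ for $|\mathcal D|\ge|\mathcal C|/2$. In both cases, Hoeffding's inequality bounds the probability of falling on the other side of the threshold by $\exp(-2\ell/(4h^2)^2)=\exp(-h)$.
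\qed\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}(b)]
All numbers below have $O(n)$ bits. So for some constant $c\ge1$ and all large $n$, the algorithm makes at most $n^c$ queries on our instances. Choose an even $h=O(\log n)$ with $2^h\ge32h^7n^c$, and put
\[K:=\lfloor(n-2)/(2\ell h)\rfloor=\Omega(n/\log^6n).\]
For $\mathcal D_1,\mathcal D_2\subseteq\mathcal C$, take the direct sum of $\mathcal G_{\mathcal D_1}$ and $\mathcal G_{\mathcal D_2}$, with special elements $e_1$ and $e_2$. Replace each ordinary element by $K$ parallel elements, which we call \emph{blockers}. Add loops of zero value and cost to reach $n$ elements. The values and costs defined next do not depend on $\mathcal D_1$ and $\mathcal D_2$.

Number the blockers $1,2,\dots$, up to at most $n-2$. In each parallel class, assign the probabilities $1/(K+1),\dots,1/(2K)$. A blocker $i$ with probability $p_i$ has value $K2^i$ with probability $p_i$ and value $0$ otherwise. Its cost is $p_iK(2^i-1)$. Each class then contains a blocker of nonzero value with probability $1-\prod_{j=K+1}^{2K}(1-1/j)=1/2$. Also $w_i=p_iK\le1$ and $s_i=2^{-i}$. By~\eqref{eq:mass}, the total contribution of the blockers to $U_P(\alpha)$ is at most
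\[\sum_{i:\,(1-\alpha)2^i\le1}(1-\alpha)2^i\le2.\]

Put $s_{e_1}:=2^{-n}$ and $s_{e_2}:=2^{-n}/K$. Give $e_j$ the deterministic value $K/(2s_{e_j})$ and the cost $K/(2s_{e_j})-K/2$. Then $w_{e_j}=K/2$, and $s_{e_j}$ agrees with our earlier notation.

Suppose that $0<1-\alpha\le s_{e_j}$. By Lemma~\ref{lem:mean}, for $x$ slightly larger than $\alpha$ we have $0<Z_{e_j}(x)\le K/2$, while a blocker of nonzero value has $Z_i(x)=K(1-(1-x)2^i)\ge3K/4$. So the blockers preceding $e_j$ are exactly those of nonzero value, and the unreliability of $e_j$ in~\eqref{eq:decomposition} is $\rho(\mathcal D_j)$. Thus for every $\alpha\in[0,1)$,
\begin{equation}\label{eq:hard}
0\le U_P(\alpha)-\frac K2\sum_{j=1}^2\frac{1-\alpha}{s_{e_j}}\,\one_{1-\alpha\le s_{e_j}}\,\rho(\mathcal D_j)\le2.
\end{equation}
This also holds for $\alpha=1$.

Run the algorithm with $\mathcal D_1=\mathcal D_2=\varnothing$, and let $\alpha$ be its output. After identifying parallel blockers, each query has $2\ell$ traces. Let $\mathcal D$ consist of the members of $\mathcal C$ that never occur as a trace. Since $2\ell n^c\le2^h/(2h^2)$, we have $|\mathcal D|\ge|\mathcal C|/2$. By Lemma~\ref{lem:amplify}, the algorithm receives the same answers, and also outputs $\alpha$, when $(\mathcal D_1,\mathcal D_2)$ is $(\varnothing,\mathcal D)$ or $(\mathcal D,\varnothing)$.

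If $1-\alpha>s_{e_2}$, choose $(\varnothing,\mathcal D)$. Then the term of $e_2$ in~\eqref{eq:hard} is zero. Otherwise, choose $(\mathcal D,\varnothing)$. Then $1-\alpha\le s_{e_1}/K$, so the term of $e_1$ is at most $1/2$. In both cases, the term of the other special element is at most $(K/2)\exp(-h)\le1/2$, and so $U_P(\alpha)\le3$. On the other hand, for the index $j$ with $\mathcal D_j=\mathcal D$,
\[\OPT\ge U_P(1-s_{e_j})\ge(K/2)\,\rho(\mathcal D)\ge K/4.\]
The approximation ratio is therefore at least $K/12$.
\qed\end{proof}

\begin{remark}
A ratio of $nL=O(n^2\log n)$ is achievable deterministically. Replace $\mathcal M$ by its truncation to rank one. This keeps the coefficients in~\eqref{eq:decomposition}, and replaces each $\rho_{i,k}$ by the easily computed lower bound $\Pr[T=\varnothing]$. By Lemma~\ref{lem:gap}, an optimal contract for the truncation earns at least $w/L\ge\OPT/(nL)$ on $\mathcal M$. We leave open where the best deterministic ratio lies between this bound and Theorem~\ref{thm:limits}(b).
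\end{remark}

\end{document}
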